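# SPECTRAL SELECTION AT EVERY LOCAL MINIMUM OF A BOTTLENECKED DIFFUSION MODEL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A diffusion model with a narrow bottleneck can represent only some directions of its data. For Gaussian data and a linear gated predictor, the spectral selection theorem states that a *global* loss minimizer keeps the $m$ covariance eigendirections with the largest spectral scores. We extend this principle to every *local* minimizer of a model with an arbitrary network between a linear encoder and a linear decoder of rank $m$. For every prediction target and every timestep density with distinct scores, each local minimizer selects exactly $m$ eigendirections and is Bayes-optimal along them. An explicit stability test leaves at most $m+1$ candidates. Clean-data and noise prediction have a single candidate, whereas every intermediate target, including velocity prediction, can have all $m+1$. For linear networks and arbitrary data, randomly initialized gradient flow converges to a candidate almost surely, and suitable logit-normal sampling makes it converge to the best selection for generation. Finally, under clean-data prediction, selection at every local minimizer persists for all elliptical data, nonlinear networks, and arbitrarily wide decoders. With a wider decoder, every intermediate target can violate it even at the global minimum.

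## 1 INTRODUCTION

Diffusion and flow models learn to reverse the corruption $z_t=tx+(1-t)\epsilon$ of a sample $x$ by Gaussian noise $\epsilon$. When the network contains a bottleneck, the result depends strongly on the predicted quantity and on the distribution of training timesteps (Li & He, 2026).

Anonymous (2027) explain this dependence through *spectral selection*. They study Gaussian data and the width-$m$ predictor $U\,\mathrm{diag}(s(t))V^\top z$. Their main theorem (Theorem 1) identifies the global loss minimizer: it is the Bayes predictor restricted to the $m$ eigendirections of highest score. Their formula for the generated distribution and their optimal design choices at the loss minimum rest on this theorem.

Three restrictions separate the theorem from a trained model. **Restriction 1: The minimizer is global.** The loss is nonconvex, and training may stop elsewhere. **Restriction 2: The data are Gaussian.** The Bayes predictor is then linear. **Restriction 3: The output is as narrow as the input.** The proof uses the narrow output, whereas the bottleneck of Li & He (2026) acts on the input. We therefore ask: *Does training produce spectral selection, and for which design choices does it survive outside the linear Gaussian model?*

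This paper makes four contributions.

- **Selection at every local minimizer.** In Section 4, we prove that every second-order stationary point selects eigendirections, for every prediction target. The selected set must pass an explicit stability test.
- **Convergence of training.** Also in Section 4, we prove that gradient flow on all weights of the linear model reaches a stable selection almost surely.
- **Design choices and spurious minimizers.** In Section 5, we determine which targets admit spurious local minimizers, give their maximal number, and remove them by timestep sampling.
- **Beyond Gaussian data.** In Section 6, we lift all three restrictions together for $x$-prediction on elliptical data, and show that no intermediate target allows this.

## 2 RELATED WORK

**Bottlenecks and prediction targets.** The closest work is Anonymous (2027), whose loss and spectral score we use. The target family also appears in Jin & Wang (2026). Martin et al. (2026) rank eigendirections at a fixed timestep and observe that learned bottlenecks align with them. Levine & Weiss (2026) relate rank-constrained linear denoisers to principal components. George & Macris (2026) solve a rank-constrained random-feature model at one timestep, and Kim (2026) proves error floors for input bottlenecks. These results describe global optima or lower bounds. We classify the local minimizers when one encoder and one decoder serve all timesteps.

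**Loss landscapes.** Rank-constrained linear regression has no spurious local minima (Baldi & Hornik, 1989), and Ham et al. (2025) describe the critical points of linear denoising autoencoders. Wang & Pehlevan (2025) solve training dynamics for denoisers that are independent across noise levels. Sharing weights across timesteps gives a weighted Tucker approximation problem, and both weighting (Srebro & Jaakkola, 2003) and the Tucker format (Ishteva et al., 2011) can create local minima. Li et al. (2022) show that a single-vector objective for commuting matrices has only common eigenvectors as local minimizers.

**Techniques.** We use the sign characteristic of a symmetric matrix pencil (Gohberg et al., 2005), the Łojasiewicz–Simon inequality (Chill, 2003), and the linearity of regression for elliptical laws (Cambanis et al., 1981). Our saddle avoidance argument adapts the approach of Lee et al. (2019) to a Hilbert space. The main new steps are the descent directions (11) and (13).

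## 3 PROBLEM SETUP

**Data.** The sample $x\in\mathbb R^D$ has second moment $H=\mathbb E[xx^\top]=\sum_i\lambda_ie_ie_i^\top$ with $\lambda_1>\dots>\lambda_D>0$. We use the eigenbasis as coordinates and do not normalize $\lambda_1$. Gaussian data means $x\sim\mathcal N(0,H)$. Write $E_I=\mathrm{span}\{e_i:i\in I\}$ and $[m]=\{1,\dots,m\}$.

**Prediction target and training loss.** Let $\epsilon\sim\mathcal N(0,I_D)$ be independent of $x$. For $\alpha\in[0,1]$, the target is $y^\alpha=\alpha x-(1-\alpha)\epsilon$. Thus $\alpha=1,\frac12,0$ give $x$-, $v$-, and $\epsilon$-prediction. We call $\alpha\in(0,1)$ *intermediate*. Put $d_\alpha(t)=\alpha(1-t)+(1-\alpha)t$. For a positive timestep density $w$ on $(0,1)$, the velocity loss is

$$
\mathcal L(f)=\big\langle\mathbb E\|f(z_t;t)-y^\alpha\|^2\big\rangle,\qquad \langle\varphi\rangle:=\int_0^1\frac{w(t)}{d_\alpha(t)^2}\,\varphi(t)\,dt. \tag{1}
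$$

We assume $\langle1\rangle<\infty$, which is the finite-score assumption of Anonymous (2027). It holds for all intermediate targets and for all logit-normal densities.

**Predictor class and bottleneck.** Fix $1\le m<D$ and $m\le r\le D$. We study

$$
f(z;t)=U\,h(V^\top z;t). \tag{2}
$$

The *encoder* $V\in\mathbb R^{D\times m}$ and the *decoder* $U\in\mathbb R^{D\times r}$ have full column rank. The *core* $h$ is any measurable function. For $r=m$, this class contains every gated predictor $U\,\mathrm{diag}(s(t))V^\top z$ of width $m$.

The loss is convex in $h$. Let $\ell(U,V)$ be its minimum over $h$, which depends only on the two column spaces. A *local minimizer* is a local minimizer of $\ell$ together with its optimal core. It is *spurious* if it is not global. Predictors that agree almost everywhere are identified.

**Linear cores.** Define

$$
c_t(\lambda)=\alpha t\lambda-(1-\alpha)(1-t),\qquad q_t(\lambda)=t^2\lambda+(1-t)^2,\qquad g_t(\lambda)=\frac{c_t(\lambda)}{q_t(\lambda)},
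$$

and put $C_t=c_t(H)$ and $Q_t=q_t(H)$. We often drop the subscript $t$. For $r=m$, a *linear core* is $h(u;t)=K_tu$, where $K$ lies in the Hilbert space $\mathcal K$ of $m\times m$ matrix functions with $\langle\|K\|_F^2\rangle<\infty$. For any data, its loss is

$$
L(U,K,V)=\mathcal L(0)+\big\langle\operatorname{tr}(U^\top U\,K\,V^\top QV\,K^\top)-2\operatorname{tr}(U^\top CV\,K^\top)\big\rangle. \tag{3}
$$

A *second-order point* is a triple with full-rank $U,V$ at which $L$ has zero gradient and positive semidefinite Hessian.

Sections 4 and 5 take $r=m$ and cover two settings at once: **Gaussian data with arbitrary cores**, and **arbitrary data with linear cores**. For Gaussian data the optimal core is linear, so both settings have $\ell=\min_KL$. In both, every local minimizer is a second-order point.

**Generated distribution.** Sampling solves $\dot Z_t=\big(f(Z_t;t)-(2\alpha-1)Z_t\big)/d_\alpha(t)$ from $Z_0\sim\mathcal N(0,I_D)$. We write $p_1(f)$ for the law of $\lim_{t\uparrow1}Z_t$.

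## 4 SPECTRAL SELECTION: FROM GLOBAL TO LOCAL MINIMIZERS

We first define the score that decides local optimality. We then classify the second-order points and show that training converges to them. Appendices A and B contain the proofs.

### 4.1 Transfer Score: Loss Reduction with a Borrowed Gate

For $|I|=m$, the *spectral predictor* and the spectral score of Anonymous (2027) are

$$
f_I(z;t)=\sum_{i\in I}g_t(\lambda_i)(e_i^\top z)\,e_i,\qquad S(\lambda)=\Big\langle\frac{c(\lambda)^2}{q(\lambda)}\Big\rangle .
$$

By (3), $\mathcal L(f_I)=\mathcal L(0)-\sum_{i\in I}S(\lambda_i)$. The score $S(\mu)$ is earned when a direction of variance $\mu$ receives its own gate $g(\mu)$. A small change of $U$ and $V$, however, can give an omitted direction only a gate that is already in use.

**Definition 1 (Transfer score and stability).** The *transfer score* is

$$
S(\mu\mid\lambda)=\frac{\langle c(\mu)\,g(\lambda)\rangle^2}{\langle q(\mu)\,g(\lambda)^2\rangle}. \tag{4}
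$$

A set $I$ of size $m$ is *stable* if

$$
S(\lambda_i\mid\lambda_j)\le S(\lambda_j)\qquad\text{for all } j\in I,\ i\notin I. \tag{5}
$$

It is *strictly stable* if all these inequalities are strict.

The transfer score is the loss reduction on a direction of variance $\mu$ from the best constant multiple of $g(\lambda)$. It satisfies $S(\mu\mid\lambda)<S(\mu)$ for $\mu\ne\lambda$ (Lemma 1). Hence a set of $m$ largest spectral scores is strictly stable, but other sets may be too.

### 4.2 Landscape: Every Second-Order Point Selects Eigendirections

**Theorem 1 (Spectral selection at every local minimizer).** *Fix $\alpha\in[0,1]$ and $w$, and suppose that $S(\lambda_1),\dots,S(\lambda_D)$ are distinct.*

1. *At every second-order point, and hence at every local minimizer, there is a stable set $I$ such that $\operatorname{col}U=\operatorname{col}V=E_I$ and the predictor is $f_I$.*
2. *If $I$ is strictly stable, then $(E_I,E_I)$ is a strict local minimizer of $\ell$ among pairs of subspaces.*
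3. *The complement of a stable set consists of consecutive indices, so there are at most $m+1$ stable sets. The only stable set is $[m]$ if $\alpha=1$, and $\{D-m+1,\dots,D\}$ if $\alpha=0$.*

The main theorem of Anonymous (2027) follows by applying part 1 to a global minimizer, which exists by compactness, and noting that $f_I$ is a gated predictor. Their case of tied scores follows by continuity of the minimum loss in the spectrum.

Their Theorem 2 states that, for $\alpha>0$,

$$
p_1(f_I)=\mathcal N\Big(0,\ \sum_{i\in I}\lambda_ie_ie_i^\top+\sigma^2\sum_{i\notin I}e_ie_i^\top\Big),\qquad\sigma=\frac{1-\alpha}{\alpha}. \tag{6}
$$

By Theorem 1, this formula describes generation at every local minimizer.

Much of the proof never varies the core. That part applies to restricted cores as well, including diagonal gates and finite time embeddings.

**Proposition 1 (Selection with a fixed core).** *Fix $K\in\mathcal K$ with $\langle KK^\top\rangle\succ0$ and $\langle K^\top K\rangle\succ0$. Suppose that $L(\cdot,K,\cdot)$ has zero gradient and positive semidefinite Hessian at a full-rank pair $(U,V)$. Then both column spaces lie in one space $E_J$ with $|J|\le m+1$. Both equal $E_{[m]}$ if $\alpha=1$, and both equal $E_{\{D-m+1,\dots,D\}}$ if $\alpha=0$.*

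For diagonal gates, the hypothesis on $K$ says only that no gate is identically zero.

### 4.3 Training: Gradient Flow Reaches a Stable Selection

Every predictor (2) can be written with orthonormal $U$ and $V$. We therefore train on $\mathcal M=\mathrm{St}\times\mathcal K\times\mathrm{St}$, where $\mathrm{St}$ is the manifold of $D\times m$ matrices with orthonormal columns. The three factors are initialized independently. The encoder and decoder are uniform, and the core follows any Gaussian measure on $\mathcal K$ with full support.

**Theorem 2 (Limit of training).** *Under the assumptions of Theorem 1, the gradient flow of $L$ on $\mathcal M$ converges from every initialization. Almost surely, its limit has predictor $f_I$ for a stable set $I$. Every strictly stable set occurs with positive probability.*

Apart from equality cases in (5), stability thus characterizes the possible outcomes of training. For $x$- and $\epsilon$-prediction, the flow reaches the global minimum almost surely.

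**Remark 1 (Finite samples).** Theorem 2 applies to the empirical law of at least $D$ independent samples from any density. The empirical second moment then has a density, and $S$ is strictly convex, so the eigenvalues and scores are almost surely distinct. Training selects a stable set of sample eigendirections.

## 5 DESIGN CHOICES IN TERMS OF SPURIOUS MINIMIZERS

We now apply the stability test to the prediction target and to timestep sampling. The proofs are in Appendix C.

### 5.1 Prediction Target

**Theorem 3 (Spurious minimizers for every intermediate target).** *Let $\alpha\in(0,1)$ and $D\ge2m$. For every density $w$, there is a nonempty open set of spectra with distinct scores and exactly $m+1$ strictly stable sets. Exactly $m$ of them give spurious local minimizers.*

The bound in Theorem 1 is therefore sharp, and $x$- and $\epsilon$-prediction are the only targets that never have spurious minimizers. The minimizers in Theorem 3 are gated predictors, so they are also spurious in the model of Anonymous (2027).

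They occur under default design choices. Take $v$-prediction, uniform sampling, $m=1$, and $\lambda_1=1$. The score integrand is $1+\lambda-\lambda/q_t(\lambda)$. Integrating it, and using the symmetry $t\mapsto1-t$ in (4), gives

$$
S(\lambda)=1+\lambda-\frac\pi2\sqrt\lambda,\qquad S(\mu\mid1)=\frac{1+\mu}{2}\,S(1).
$$

The leading direction is thus always strictly stable. It is spurious whenever $\lambda_D<(\pi/2-1)^2\approx0.326$.

### 5.2 Timestep Sampling

**Theorem 4 (Removing spurious minimizers).** *Let $\alpha\in(0,1)$, and let $I$ be a set of size $m$ whose complement is consecutive. There is a logit-normal density for which the scores are distinct and $I$ is the only stable set. Under this density, gradient flow converges to $f_I$ almost surely.*

For a signal dimension $d$, call $I$ *endpoint-optimal* if it minimizes the $W_2$ distance from (6) to $\mathcal N(0,\sum_{i\le d}\lambda_ie_ie_i^\top)$ among sets of size $m$. Anonymous (2027, Theorem 3 and Appendix C.2) show that some endpoint-optimal set has a consecutive complement, and that a global minimizer can be made to select it. By Theorem 4, one can make every local minimizer, and almost every training run, select it.

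## 6 SELECTION BEYOND GAUSSIAN DATA

We now allow nonlinear cores, non-Gaussian data, and any decoder width $r\ge m$ together. The case $r=D$ constrains only the input. The proofs are in Appendix D.

The data are *elliptical* if $x=H^{1/2}\xi$, where $\xi$ is orthogonally invariant with identity covariance. Examples include Gaussian scale mixtures of finite variance and linear images of the uniform law on a sphere. No density or higher moment is required, and the Bayes predictor is in general nonlinear.

**Theorem 5 (Spectral selection for elliptical data).** *Let $\alpha=1$, let the data be elliptical, and let $P$ be the orthogonal projection onto $E_{[m]}$. For every $w$ and every $m\le r\le D$, a global minimizer exists and every local minimizer is global. Each has $\operatorname{col}V=E_{[m]}$ and predictor*

$$
f^\star(z;t)=\mathbb E[Px\mid Pz_t=Pz]. \tag{7}
$$

*Moreover, $p_1(f^\star)$ is the law of $Px$. Its squared $W_2$ distance to the data is $\sum_{i>m}\lambda_i$, the least possible for a law supported on an $m$-dimensional subspace.*

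The model thus reproduces the entire joint law of the leading principal components. For intermediate targets, one additional output dimension can destroy selection.

**Theorem 6 (Failure of selection with a wider decoder).** *Let $\alpha\in(0,1)$ and $m<r\le D$. For every $w$, there is a nonempty open set of spectra for which, on Gaussian data, no global minimizer has $\operatorname{col}V$ spanned by eigenvectors of $H$.*

The proof uses an encoder that mixes a low-variance direction, which is more useful at early timesteps, with a high-variance direction, which is more useful later.

**Remark 2 (An assumption on the data is needed).** Let $x$ be uniform on the four points $(\pm1,\pm\sqrt{\lambda_2})$, with $\alpha=1$, $m=1$, and $r=2$. The encoder $e_1$ has squared error at least $\lambda_2$ at every timestep. An encoder that separates the four points has error tending to zero as $t\uparrow1$. It is therefore better when $w$ is sufficiently concentrated on late timesteps.

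## 7 CONCLUSION AND DISCUSSION

With a two-sided bottleneck, spectral selection holds at every local minimizer and at almost every limit of gradient flow. The spectral score identifies the best selection, while the transfer score identifies the selections that training can reach. Clean-data prediction has no spurious minimizers, even with elliptical data and a wide decoder. Intermediate targets can have spurious minimizers, and with a wide decoder they need not select eigendirections at all.

**Limitations and future work.** Theorem 1 assumes distinct scores and full-rank factors, and it lets the core be a full matrix. If training is confined to diagonal gates, Proposition 1 constrains the subspaces but does not show that the predictor is Bayes-optimal on them. Theorem 2 concerns continuous-time training of linear cores and gives no rate. Theorem 5 assumes an optimally fitted core, and its extension beyond elliptical data remains open. We report no experiments.

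## A PROPERTIES OF THE SCORES

Write $\kappa_t(\lambda)=c_t(\lambda)^2/q_t(\lambda)$, so that $S=\langle\kappa\rangle$. Parts (a) and (d) below are computations from Appendix C.2 of Anonymous (2027).

**Lemma 1.**

(a) *For $t\in(0,1)$, $\kappa_t$ is strictly convex on $(0,\infty)$. Hence so is $S$.*

(b) *If $\mu\neq\lambda$, then $S(\mu\mid\lambda)<S(\mu)$.*

(c) *Put $A=\langle\alpha t\,g(\lambda)\rangle$ and $B=\langle t^2g(\lambda)^2\rangle>0$. Then $S'(\lambda)=2A-B$, and $S(\mu\mid\lambda)-S(\lambda)$ has the sign of*

$$
\Delta_\lambda(\mu)=S(\lambda)S'(\lambda)(\mu-\lambda)+A^2(\mu-\lambda)^2.
$$

(d) *If $\alpha\in(0,1)$ and $\mu>\lambda$, then $\kappa_t(\mu)-\kappa_t(\lambda)$ has exactly one zero in $t\in(0,1)$. It is negative before this zero and positive after it.*

(e) *If $\alpha\in(0,1)$, there are $0<\mu_-<\mu_+$ with $S(\mu_-)=S(\mu_+)$.*

*Proof.* (a) Differentiation gives $\partial_\lambda g=t(1-t)d_\alpha/q^2>0$ and $\partial_\lambda^2\kappa=2t^2(1-t)^2d_\alpha^2/q^3>0$.

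(b) Since $c(\mu)=q(\mu)g(\mu)$, Cauchy–Schwarz gives the weak inequality, with equality only if $g(\mu)$ and $g(\lambda)$ are proportional on $[0,1]$. Both gates equal $\alpha-1$ at $t=0$ and $\alpha$ at $t=1$, so proportional gates are equal. This contradicts $\partial_\lambda g>0$.

(c) We have $\partial_\lambda\kappa=2\alpha tg-t^2g^2$. The numerator in (4) is $(S(\lambda)+(\mu-\lambda)A)^2$, and the denominator is $S(\lambda)+(\mu-\lambda)B>0$. Subtracting $S(\lambda)$ times the denominator from the numerator gives $\Delta_\lambda(\mu)$.

(d) With $\tau=t/(1-t)$ and $\sigma=(1-\alpha)/\alpha$,

$$
\kappa_t(\mu)-\kappa_t(\lambda)=\frac{\alpha^2\tau^2(\mu-\lambda)}{(1+\tau^2\mu)(1+\tau^2\lambda)}\Big(\mu\lambda\tau^2+\mu+\lambda-\sigma^2-\frac{2\sigma}\tau\Big).
$$

The last factor increases strictly from $-\infty$ to $\infty$.

(e) As $\lambda\downarrow0$, the quantity $tg_t(\lambda)<\alpha$ decreases to $-(1-\alpha)t/(1-t)<0$. Thus $\partial_\lambda\kappa=tg(2\alpha-tg)$ decreases to a negative limit. By monotone convergence, $S'(\lambda)<0$ for small $\lambda$. By Fatou's lemma, $S(\lambda)\to\infty$ as $\lambda\to\infty$. The claim follows by continuity. □

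## B PROOFS FOR SECTION 4

### B.1 Proof of Proposition 1

Replacing $(U,K)$ by $(UR^{-1},RK)$ for a fixed invertible $R$ is a linear change of variables. We may therefore assume $U^\top U=I_m$. Let $a_i,b_i\in\mathbb R^m$ be the $i$th rows of $U,V$, written as columns. Put $p_i=(a_i,b_i)$, $c_i=c(\lambda_i)$, and $q_i=q(\lambda_i)$.

**Step 1: A symmetric pencil.** Let $N=\langle KV^\top QVK^\top\rangle$. It is positive definite because $Q_t$ is bounded below uniformly in $t$. Define a quadratic form on $\mathbb R^{2m}$ by

$$
T_\lambda(a,b)=a^\top Na+\big\langle q(\lambda)\|Kb\|^2-2c(\lambda)\,a^\top Kb\big\rangle .
$$

It is affine in $\lambda$, with slope $T'(a,b)=\langle t^2\|Kb\|^2-2\alpha t\,a^\top Kb\rangle$. Square brackets denote the associated symmetric bilinear forms. By (3), stationarity in $U$ and $V$ reads

$$
Na_i=\langle c_iKb_i\rangle,\qquad\langle q_iK^\top K\rangle b_i=\langle c_iK^\top a_i\rangle. \tag{8}
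$$

Equivalently, $T_{\lambda_i}[p_i,\cdot]=0$. In particular, $a_i=0$ if and only if $b_i=0$. Let $J$ index the nonzero rows, so that $|J|\ge m$.

For $i\ne k$, the affine function $\lambda\mapsto T_\lambda[p_i,p_k]$ vanishes at both $\lambda_i$ and $\lambda_k$. With $\beta_i=T'(p_i)$, we therefore have, for all $\lambda$,

$$
T_\lambda[p_i,p_k]=0\quad(i\ne k),\qquad T_\lambda(p_i)=(\lambda-\lambda_i)\beta_i. \tag{9}
$$

Call a direction $(\delta U,\delta V)$ *admissible* if $U^\top\delta U+\delta U^\top U=0$. Its *curvature* is the coefficient of $s^2$ in $L(U+s\,\delta U,K,V+s\,\delta V)$. Along an admissible direction, $U^\top U$ has no first-order change. Expanding (3) shows that the curvature is

$$
\sum_{j=1}^DT_{\lambda_j}(\delta p_j), \tag{10}
$$

where $\delta p_j$ is the $j$th row of $(\delta U,\delta V)$. By hypothesis, this is nonnegative.

**Step 2: Every $i\in J$ has $\beta_i\neq0$.** Suppose that $\beta_i=0$. Since $m<D$, there is $n\ne0$ with $U^\top n=0$. Since $a_i\neq0$, some $k\ne i$ has $n_k\neq0$. The direction

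$$
\delta p_j=n_jp_i+\eta\,\mathbf 1\{j=k\}\,(0,b_i)
$$

is admissible. By (8) and (9), its curvature is $2\eta\,n_k(\lambda_k-\lambda_i)\,T'[p_i,(0,b_i)]+O(\eta^2)$. Moreover,

$$
2T'[p_i,(0,b_i)]=\beta_i+\langle t^2\|Kb_i\|^2\rangle>0.
$$

A small $\eta$ of the appropriate sign gives negative curvature, a contradiction.

**Step 3: Dependent rows give a descent direction.** Let $n\neq0$ be supported on $J$ with $U^\top n=0$. Write $n=n_++n_-$, where $n_\pm$ is supported on $\{i:\pm\beta_i>0\}$. Define $\Xi\in\mathbb R^{D\times D}$ by

$$
\Xi_{ji}=\operatorname{sgn}(\beta_i)\,n_in_j\times
\begin{cases}
1,&j=i,\\
2,&\beta_i\beta_j>0\text{ and }(\lambda_j-\lambda_i)\beta_i<0,\\
0,&\text{otherwise.}
\end{cases} \tag{11}
$$

For two distinct indices with $\beta_i\beta_j>0$, exactly one ordering falls in the second case. Hence

$$
\Xi+\Xi^\top=2(n_+n_+^\top-n_-n_-^\top).
$$

Because $U^\top n_+=-U^\top n_-$, the direction $(\Xi U,\Xi V)$ is admissible. Its rows are $\delta p_j=\sum_i\Xi_{ji}p_i$. By (9) and (10), its curvature is

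$$
\sum_{i,j}\Xi_{ji}^2\,(\lambda_j-\lambda_i)\beta_i .
$$

Diagonal terms vanish, and every nonzero off-diagonal entry contributes a negative term. So $n_+$ and $n_-$ each have at most one nonzero entry. The vector $n$ cannot have just one, since $a_i\neq0$ on $J$. Thus *every such $n$ has exactly two nonzero entries, at indices with opposite signs of $\beta$*.

These vectors, together with zero, form a space of dimension $|J|-m$. Two independent ones would have a linear combination with one nonzero entry, if their supports agree, or with at least three, if they differ. Hence $|J|\le m+1$.

**Step 4: The targets $\alpha=0$ and $\alpha=1$.** Let $i\in J$. If $\alpha=0$, then $\beta_i=\langle t^2\|Kb_i\|^2\rangle>0$. If $\alpha=1$, then

$$
-\lambda_i\beta_i=T_0(p_i)=a_i^\top Na_i+\langle(1-t)^2\|Kb_i\|^2\rangle>0,
$$

so $\beta_i<0$. In either case all signs agree, and Step 3 gives $|J|=m$. Both column spaces therefore equal $E_J$.

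For $i\in J$ and $k\notin J$, the direction with $\delta p_k=p_i$ and all other rows zero is admissible. Its curvature is $(\lambda_k-\lambda_i)\beta_i\ge0$. This forces $\lambda_k<\lambda_i$ when $\alpha=1$, and $\lambda_k>\lambda_i$ when $\alpha=0$. □

### B.2 Proof of Theorem 1

Consider a second-order point. We keep the normalization and notation of Appendix B.1. Formula (10) holds without any assumption on $K$. The gradient of $L$ in $K$ is $2\Gamma$, where

$$
\Gamma=U^\top U\,K\,V^\top QV-U^\top CV,
$$

so $\Gamma=0$. Identities involving $t$ are understood almost everywhere. A direction of zero curvature lies in the kernel of the positive semidefinite Hessian. Consequently, *the derivative $\delta\Gamma$ vanishes along every direction $(\delta U,\delta V)$ of zero curvature*. We also use that $C_t$ is invertible for all but finitely many $t$.

**Step 1: The core is nondegenerate.** Suppose that $K^\top a=0$ for a fixed $a\ne0$. Then $a^\top\Gamma=0$ gives $(Ua)^\top CV=0$. For any $n\perp\operatorname{col}U$, the admissible direction $(na^\top,0)$ has curvature $\|n\|^2a^\top Na=0$. Hence $\delta\Gamma=-an^\top CV=0$. The columns of $CV$ thus lie in $\operatorname{col}U\cap(Ua)^\perp$, which has dimension $m-1$. This contradicts $\operatorname{rank}(CV)=m$.

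Suppose instead that $Kb=0$ for a fixed $b\ne0$. For any $n\in\mathbb R^D$, the direction $(0,nb^\top)$ has zero curvature. Hence $\delta\Gamma=(KV^\top Q-U^\top C)nb^\top=0$. It follows that $KV^\top Q=U^\top C$ has rank $m$, although $K$ is singular. This is again a contradiction. Proposition 1 and its proof therefore apply.

**Step 2: Exactly $m$ rows are nonzero.** Suppose that $|J|=m+1$. By Step 3 of Appendix B.1, there are indices with $\beta_i>0>\beta_j$ and nonzero numbers $n_i,n_j$ such that $n_ia_i+n_ja_j=0$. The matrix (11) is then $\Xi=n_i^2e_ie_i^\top-n_j^2e_je_j^\top$, and $(\Xi U,\Xi V)$ has zero curvature. Put $R_k=q_kKb_k-c_ka_k$. The equations $\Gamma=0$ and $\delta\Gamma=0$ become

$$
\sum_{k\in J}R_kb_k^\top=0,\qquad n_i^2R_ib_i^\top=n_j^2R_jb_j^\top. \tag{12}
$$

If $b_i$ and $b_j$ are independent, the second equation gives $R_i=R_j=0$. Otherwise, $\{b_k:k\in J\setminus\{j\}\}$ is a basis of $\mathbb R^m$, and the first equation gives $R_ib_i^\top+R_jb_j^\top=0$. Combined with the second, this again gives $R_i=R_j=0$.

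Thus $Kb_k=g(\lambda_k)a_k$ for $k\in\{i,j\}$, and (8) yields

$$
Na_i=S(\lambda_i)a_i,\qquad Na_j=S(\lambda_j)a_j.
$$

The vectors $a_i$ and $a_j$ are nonzero and parallel, so the two scores coincide. This contradicts the hypothesis.

Hence $I:=J$ has size $m$, and both column spaces equal $E_I$. Solving $\Gamma=0$ gives $UKV^\top=\sum_{i\in I}g(\lambda_i)e_ie_i^\top$, so the predictor is $f_I$.

**Step 3: Stability.** For any $I$ of size $m$, changes of basis in the bottleneck put $f_I$ in the form $U=V=[e_j]_{j\in I}$ and $K=\operatorname{diag}(g(\lambda_j))_{j\in I}$. Then $N=\operatorname{diag}(S(\lambda_j))_{j\in I}$. Insert entries $X_{ij}$ and $Y_{ij}$ in the rows $i\notin I$ of $U$ and $V$. This direction is admissible, and its curvature is

$$
\sum_{i\notin I,\ j\in I}\Big(S(\lambda_j)X_{ij}^2-2\langle c_i\,g(\lambda_j)\rangle X_{ij}Y_{ij}+\langle q_i\,g(\lambda_j)^2\rangle Y_{ij}^2\Big).
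$$

This form is positive semidefinite exactly when $I$ is stable, which completes part 1. It is positive definite exactly when $I$ is strictly stable.

The entries $(X,Y)$ are local coordinates for pairs of subspaces near $(E_I,E_I)$. The matrices $U^\top U$, $V^\top QV$, and $U^\top CV$ change only at second order in $(X,Y)$, uniformly in $t$. The same holds for the optimal core $(U^\top U)^{-1}U^\top CV(V^\top QV)^{-1}$. Reoptimizing the core therefore changes the loss only at fourth order. The displayed form is thus the quadratic part of $\ell$, which proves part 2.

**Step 4: Counting stable sets.** Let $I$ be stable and $j\in I$. Suppose that there are omitted eigenvalues $\mu<\lambda_j<\mu'$. Lemma 1(c) at $\lambda=\lambda_j$ gives

$$
SS'+A^2(\mu'-\lambda_j)\le0\le SS'+A^2(\mu-\lambda_j).
$$

This forces $A=0$ and $S'=0$, contradicting $S'=2A-B$ and $B>0$. The omitted indices are therefore consecutive, and there are $m+1$ blocks of $D-m$ consecutive indices.

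Lemma 1(c) also gives $S'(\lambda_j)(\lambda_i-\lambda_j)\le0$ for $i\notin I$. If $\alpha=1$, then $0<tg<1$ and $S'=\langle tg(2-tg)\rangle>0$. If $\alpha=0$, then $S'=-B<0$. In each case only the stated set can be stable, and it is stable by Lemma 1(b). □

### B.3 Proof of Theorem 2

Write $\theta=(U,K,V)$, and let $s$ denote training time.

**Step 1: Orbits are precompact.** On $\mathcal M$, the core satisfies

$$
\partial_sK_t=-2K_tV^\top Q_tV+2U^\top C_tV,\qquad V^\top Q_tV\succeq q_0I_m,
$$

where $q_0=\min_tq_t(\lambda_D)>0$. The propagator of the homogeneous equation from time $s'$ to time $s$ has norm at most $e^{-2q_0(s-s')}$. By Duhamel's formula, its $t$-derivative is $O\big((s-s')e^{-2q_0(s-s')}\big)$. Variation of constants then writes $K(s)$ as a term that decays exponentially in $\mathcal K$ plus a term bounded in $C^1[0,1]$. The flow exists for all $s\ge0$, and its orbit is precompact by the Arzelà–Ascoli theorem.

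**Step 2: Orbits converge.** Let $\theta_*$ be a limit point. The loss is constant on the invariant set of limit points, so $\theta_*$ is critical. We use the Łojasiewicz–Simon inequality (Chill, 2003): if a real analytic function $L$ on a Hilbert space has a Fredholm Hessian at a critical point $\theta_*$, then near $\theta_*$,

$$
|L(\theta)-L(\theta_*)|^{1-\gamma}\le C_0\|\nabla L(\theta)\|\qquad\text{for some }\gamma\in(0,\tfrac12],\ C_0>0.
$$

Our loss is analytic in analytic charts of $\mathcal M$. The $\mathcal K$-block of its Hessian is bounded below by $2q_0$, and the remaining directions are finite-dimensional. The Hessian is thus a finite-rank perturbation of an invertible positive operator, so it is Fredholm.

Unless the orbit is constant, the inequality gives $-\partial_s(L-L(\theta_*))^\gamma\ge(\gamma/C_0)\|\partial_s\theta\|$ near $\theta_*$. Once the orbit is sufficiently close to $\theta_*$, it therefore stays nearby and has finite remaining length. Hence it converges to $\theta_*$.

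**Step 3: Saddles are avoided.** Let $\theta_*$ be a critical point whose Hessian $\mathcal H$ on $\mathcal M$ is not positive semidefinite. By Step 2, its negative spectral subspace is finite-dimensional. So $\mathcal H\preceq-\nu I$ on that subspace for some $\nu>0$, and $\mathcal H\succeq0$ on its complement. Decompose vectors accordingly as $\delta=\delta_-+\delta_+$, and put $\chi(\delta)=\|\delta_-\|^2-\|\delta_+\|^2$.

Take a chart centered at $\theta_*$ that is isometric at that point. The flow reads $\partial_s\theta=-\mathcal H\theta+R(\theta)$, where $R$ is $(\nu/4)$-Lipschitz on a small closed ball $\mathcal B$. Let $\mathcal T$ be the closed set of points whose forward orbits stay in $\mathcal B$. If $\delta(s)$ is the difference of two such orbits, then whenever $\chi(\delta)\ge0$,

$$
\partial_s\chi(\delta)\ge2\nu\|\delta_-\|^2-\tfrac\nu2\|\delta\|^2\ge\nu\,\chi(\delta).
$$

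Since $\delta$ is bounded, every difference of two points of $\mathcal T$ has $\chi\le0$.

Let $\varphi_k$ be the time-$k$ map of the flow. It is $C^1$ with invertible differential. Fix $\theta_0\in\varphi_k^{-1}(\mathcal T)$, and use charts on the two factors $\mathrm{St}$ near $\theta_0$. The Cameron–Martin space of the initial Gaussian measure is dense in $\mathcal K$. We can therefore choose a direction $\omega$ whose $\mathcal K$-component lies in that space and for which $\chi(d\varphi_k(\theta_0)\omega)>0$.

By continuity of $d\varphi_k$, each line parallel to $\omega$ meets $\varphi_k^{-1}(\mathcal T)$ at most once in a small ball around $\theta_0$. On that ball, the initial law is absolutely continuous with respect to a Gaussian measure whose Cameron–Martin space contains $\omega$. The conditional laws of this measure on the lines are nondegenerate one-dimensional Gaussians. Hence $\varphi_k^{-1}(\mathcal T)$ is locally null, and it is null by separability.

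The interiors of countably many balls $\mathcal B$ cover all such critical points. An orbit converging to one of these points starts in one of the corresponding sets $\varphi_k^{-1}(\mathcal T)$ with $k\in\mathbb N$. This event has probability zero.

**Step 4: Identifying the limit.** On full-rank triples, $L$ is unchanged by the smooth retraction

$$
(U,K,V)\mapsto\big(U(U^\top U)^{-1/2},\ (U^\top U)^{1/2}K(V^\top V)^{1/2},\ V(V^\top V)^{-1/2}\big)
$$

onto $\mathcal M$. By the chain rule, a critical point on $\mathcal M$ with positive semidefinite Hessian is a second-order point. Theorem 1 now identifies the limit almost surely.

Finally, let $I$ be strictly stable. By Theorem 1, $(E_I,E_I)$ has an open neighborhood $\mathcal O$ whose closure contains no other pair $(E_{I'},E_{I'})$ and on whose boundary $\ell>\mathcal L(f_I)+\eta$, for some $\eta>0$. The triples with column spaces in $\mathcal O$ and loss below $\mathcal L(f_I)+\eta$ form a nonempty, open, forward-invariant set. This set has positive probability, and almost every orbit in it converges to $f_I$. □

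## C PROOFS FOR SECTION 5

*Proof of Theorem 3.* Take $\mu_-<\mu_+$ from Lemma 1(e). Lemma 1(b) gives

$$
S(\mu_-\mid\mu_+)<S(\mu_+),\qquad S(\mu_+\mid\mu_-)<S(\mu_-).
$$

Choose the first $m$ eigenvalues close to $\mu_+$ and the last $m$ close to $\mu_-$. By continuity, $\Delta_{\lambda_j}(\lambda_D)<0$ for $j\le m$, and $\Delta_{\lambda_j}(\lambda_1)<0$ for $j>D-m$.

The function $\Delta_{\lambda_j}$ is convex and vanishes at $\lambda_j$. It is therefore negative on $[\lambda_D,\lambda_j)$ in the first case and on $(\lambda_j,\lambda_1]$ in the second. Hence all the sets

$$
\{1,\dots,k\}\cup\{D-m+k+1,\dots,D\},\qquad0\le k\le m,
$$

are strictly stable. By strict convexity of $S$, the scores are distinct on an open dense subset of these spectra. There, Theorem 1 shows that no other set is stable, and exactly one set maximizes the total score. □

*Proof of Theorem 4.* We first find $t_0\in(0,1)$ such that $\kappa_{t_0}(\lambda_j)>\kappa_{t_0}(\lambda_i)$ for all $j\in I$ and $i\notin I$, following Anonymous (2027). If a single index $i$ is omitted, take the zero of $c_t(\lambda_i)$. Otherwise, use Lemma 1(d) to equate $\kappa_{t_0}$ at the two ends of the omitted block, and apply Lemma 1(a). After moving $t_0$ slightly to avoid finitely many timesteps, the values $\kappa_{t_0}(\lambda_i)$ are also distinct and nonzero.

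Let $w$ be logit-normal with median $t_0$ and scale tending to zero. All integrands are bounded and continuous in $t$, and $g_{t_0}(\lambda_j)\neq0$ for every $j$. Hence, for all $i,j$,

$$
S(\lambda_j)\to\frac{\kappa_{t_0}(\lambda_j)}{d_\alpha(t_0)^2},\qquad S(\lambda_i\mid\lambda_j)\to\frac{\kappa_{t_0}(\lambda_i)}{d_\alpha(t_0)^2}.
$$

For a small enough scale, the scores are distinct and $I$ is strictly stable. Any other set $I'$ of size $m$ violates (5) for $i\in I\setminus I'$ and $j\in I'\setminus I$. Theorem 2 gives the last claim. □

## D PROOFS FOR SECTION 6

### D.1 Proof of Theorem 5

**Step 1: The reduced loss.** Change basis in the encoder so that $V=H^{-1/2}W$ with $W^\top W=I_m$. Put $\zeta=W^\top\xi$, whose law is orthogonally invariant and does not depend on $W$. The core observes $t\zeta+(1-t)\epsilon'$, where $\epsilon'\sim\mathcal N(0,\Sigma)$ is independent of $\xi$ and $\Sigma=W^\top H^{-1}W$. Let $\hat\zeta_t$ be the conditional mean of $\zeta$ given this observation. For any $\Sigma\succ0$, define

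$$
\Psi(\Sigma)=\big\langle\mathbb E[\hat\zeta_t\hat\zeta_t^\top]\big\rangle .
$$

Invariance of $\xi$ under $2WW^\top-I_D$ gives $\mathbb E[\xi\mid\zeta]=W\zeta$. Thus $\mathbb E[x\mid V^\top z_t]=H^{1/2}W\hat\zeta_t$. The optimal predictor is the orthogonal projection $P_U$ of this vector onto $\operatorname{col}U$, so

$$
\ell(U,V)=\mathcal L(0)-\operatorname{tr}(P_UM),\qquad M=H^{1/2}W\,\Psi(\Sigma)\,W^\top H^{1/2}.
$$

We need four properties of $\Psi$.

- *Positivity.* Comparison with the best linear estimator gives $\mathbb E[\hat\zeta_t\hat\zeta_t^\top]\succeq t^2(t^2I_m+(1-t)^2\Sigma)^{-1}$. Hence $\Psi(\Sigma)\succ0$.
- *Commutation.* For orthogonal $O$, invariance gives $\Psi(O\Sigma O^\top)=O\Psi(\Sigma)O^\top$. Taking reflections along eigenvectors of $\Sigma$ shows that $\Psi(\Sigma)$ commutes with $\Sigma$.
- *Monotonicity.* If $\Sigma'\preceq\Sigma$, the observation for $\Sigma$ can be obtained from that for $\Sigma'$ by adding independent noise. Conditional Jensen gives $\Psi(\Sigma')\succeq\Psi(\Sigma)$.
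- *Continuity.* For $t<1$, the joint law of $\zeta$ and the observation is continuous in $\Sigma$ in total variation. The minimum mean squared error for a bounded function of $\zeta$ is therefore continuous, since estimators can be clipped to the same bound. Truncating a linear function of $\zeta$ changes its root minimum error by at most the $L^2$ norm of the discarded tail, uniformly in $\Sigma$. So $\mathbb E[\hat\zeta_t\hat\zeta_t^\top]$ is continuous. It is bounded by $I_m$, and dominated convergence applies.

By continuity and compactness, a global minimizer exists.

**Step 2: Eliminating the decoder.** Consider a local minimizer. Stationarity of $\operatorname{tr}(P_UM)$ in $U$ makes $\operatorname{col}U$ invariant under $M$, which is positive semidefinite of rank $m\le r$. If $\operatorname{col}U$ did not contain the range of $M$, it would contain a null vector of $M$, and its complement would contain an eigenvector with positive eigenvalue. Rotating the first vector toward the second would lower the loss.

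Hence $\operatorname{col}U\supseteq\operatorname{col}(H^{1/2}W)$. This inclusion can be maintained under small changes of $W$ by small changes of $U$. So $W$ is a local maximizer on $\mathrm{St}$ of

$$
F(W)=\operatorname{tr}\big(W^\top HW\;\Psi(W^\top H^{-1}W)\big).
$$

**Step 3: The encoder space is invariant under $H$.** Write $\Psi=\Psi(\Sigma)$, and complete $W$ to an orthogonal matrix $[W,W_\perp]$. Put $H_{21}=W_\perp^\top HW$ and $H_{22}=W_\perp^\top HW_\perp$. Suppose that $H_{21}\neq0$. The identity $HH^{-1}=I_D$ gives $W^\top H^{-1}W_\perp=-\Sigma H_{21}^\top H_{22}^{-1}$. Therefore

$$
\operatorname{tr}\big(W_\perp^\top HW\,\Psi\,W^\top H^{-1}W_\perp\big)=-\operatorname{tr}\big(H_{21}\Psi\Sigma H_{21}^\top H_{22}^{-1}\big)<0,
$$

because $\Psi\Sigma$ is symmetric and positive definite. Some column $n$ of $W_\perp$ thus satisfies

$$
\gamma:=-n^\top HW\,\Psi\,W^\top H^{-1}n>0.
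$$

For $0<s<\lambda_D$, reflect $W$ as follows:

$$
u_s=\frac{(I_D-sH^{-1})^{-1}n}{\|(I_D-sH^{-1})^{-1}n\|},\qquad W_s=(I_D-2u_su_s^\top)W. \tag{13}
$$

Put $\omega_s=W^\top u_s$. Since $W^\top n=0$,

$$
\omega_s=sW^\top H^{-1}u_s=sW^\top H^{-1}n+O(s^2).
$$

In particular, $W_s=W-2u_s\omega_s^\top$ tends to $W$. The first equality also gives the exact identity

$$
W_s^\top H^{-1}W_s=\Sigma-4\big(s^{-1}-u_s^\top H^{-1}u_s\big)\,\omega_s\omega_s^\top\preceq\Sigma .
$$

By monotonicity of $\Psi$,

$$
F(W_s)\ge\operatorname{tr}(W_s^\top HW_s\Psi)=F(W)+4\gamma s+O(s^2).
$$

This contradicts local maximality. Hence $H_{21}=0$, and $\operatorname{col}W=\operatorname{col}V=E_I$ for some $I$.

**Step 4: The leading directions are selected.** Since $F$ depends only on $\operatorname{col}W$, take $W=[e_j]_{j\in I}$. Suppose that $\lambda_i>\lambda_j$ for some $i\notin I$ and $j\in I$. Replace the column $e_j$ by $e_j\cos s+e_i\sin s$. This lowers one diagonal entry of $\Sigma$, raises the same entry of $W^\top HW$, and changes no other entry of either matrix. By monotonicity and positivity of $\Psi$, the value of $F$ strictly increases, a contradiction.

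Thus $I=[m]$. The conditional mean $H^{1/2}W\hat\zeta_t$ lies in $E_{[m]}\subseteq\operatorname{col}U$, so the predictor is (7). All local minimizers share this predictor, and one of them is global.

**Step 5: Generation.** On $E_{[m]}^\perp$, the sampling equation gives $(I_D-P)Z_t=(1-t)(I_D-P)Z_0$, which tends to zero. On $E_{[m]}$, it is a closed equation with velocity

$$
\bar v_t(u)=\frac{\mathbb E[Px\mid Pz_t=u]-u}{1-t}=\mathbb E[P(x-\epsilon)\mid Pz_t=u].
$$

The laws $\pi_t$ of $Pz_t$ solve the continuity equation for $\bar v$, and $\int\|\bar v_t\|\,d\pi_t\le\mathbb E\|x-\epsilon\|$.

Given $Pz_t=u$, the posterior of $\bar x=Px$ has density proportional to

$$
\exp\Big(\frac{2t\,u^\top\bar x-t^2\|\bar x\|^2}{2(1-t)^2}\Big)
$$

with respect to the prior. This expression is at most $\exp\big(\|u\|^2/(2(1-t)^2)\big)$. By Jensen's inequality, its prior mean is at least $\exp\big(-t^2\operatorname{tr}H/(2(1-t)^2)\big)$. Posterior second moments are therefore bounded on compact subsets of $E_{[m]}\times[0,1)$. The Jacobian of the posterior mean is $t/(1-t)^2$ times the posterior covariance. So $\bar v_t$ is locally bounded and locally Lipschitz in $u$, uniformly for $t\le T<1$.

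We apply Proposition 8.1.8 of Ambrosio et al. (2008). It states that, for a velocity with these local bounds and this integrability, trajectories exist on $[0,T]$ from $\pi_0$-almost every point, and a narrowly continuous solution $\pi_t$ of the continuity equation is the image of $\pi_0$ under the flow. Hence $PZ_t\sim\pi_t$ for all $t<1$. The expected length of $(PZ_t)_{t<1}$ is at most $\mathbb E\|x-\epsilon\|$. The limit at $t=1$ therefore exists almost surely and has the law of $Px$.

The coupling $(x,Px)$ has cost $\sum_{i>m}\lambda_i$. Any coupling of $x$ with a law supported on an $m$-dimensional subspace costs at least the mean squared distance from $x$ to that subspace. By the variational characterization of eigenvalues, this is at least $\sum_{i>m}\lambda_i$. □

### D.2 Proof of Theorem 6

Take $\mu_-<\mu_+$ from Lemma 1(e). Let the spectrum consist of $\mu_+$, $\mu_-$, a further $D-m-1$ values between them, and $m-1$ values below $\mu_-$. Write $e_\pm$ for the eigenvectors of $\mu_\pm$, and $S_0$ for the total score of the last $m-1$ values. By strict convexity, the $m$ largest scores sum to $S_0+S(\mu_-)$.

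If $\operatorname{col}V=E_I$, then $\mathbb E[y^\alpha\mid V^\top z_t]=f_I(z_t;t)$. The loss reduction $\mathcal L(0)-\ell$ is then at most $S_0+S(\mu_-)$, whatever the decoder.

Now let the encoder consist of the last $m-1$ eigenvectors and $\sqrt\eta\,e_++\sqrt{1-\eta}\,e_-$. Since $r\ge m+1$, the decoder can span all $m+1$ eigenvectors involved. The encoded coordinates are independent, so Gaussian conditioning gives the loss reduction $S_0+G(\eta)$, where

$$
G(\eta)=\Big\langle\frac{\eta\,c(\mu_+)^2+(1-\eta)\,c(\mu_-)^2}{\eta\,q(\mu_+)+(1-\eta)\,q(\mu_-)}\Big\rangle,\qquad G(0)=S(\mu_-).
$$

Put $\varrho_t=q_t(\mu_+)/q_t(\mu_-)$, which is strictly increasing in $t$. Let $t_0$ be the zero of $\kappa_t(\mu_+)-\kappa_t(\mu_-)$ from Lemma 1(d). Using $S(\mu_+)=S(\mu_-)$, we obtain

$$
G'(0)=\big\langle\varrho\,\big(\kappa(\mu_+)-\kappa(\mu_-)\big)\big\rangle=\big\langle(\varrho-\varrho_{t_0})\big(\kappa(\mu_+)-\kappa(\mu_-)\big)\big\rangle>0.
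$$

For small $\eta>0$, this encoder is strictly better than every encoder spanned by eigenvectors. These finitely many strict inequalities persist under small changes of the spectrum. □
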